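# Which Expert to Distill? Motor Noise and Error Compounding in Partially Observable Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Privileged expert distillation trains a policy on the latent state and then imitates it from observations. The student's errors do not vanish with more data, and existing guarantees for general dynamics accumulate them over the horizon $H$. Song et al. (2025) found empirically that extra motor noise during expert training can help. We prove that suitably chosen noise removes the compounding, for arbitrary dynamics and bounded rewards. Our main findings are: **(1)** With actions in $\mathbb R^k$, there is an explicit training noise of variance $(1+\theta)r^2$ such that *every* student that stays within distance $r$ of the resulting expert attains the expert's training return, up to $\varepsilon$. The error $r$ must be smaller than the deployment motor noise by a factor $k^{1/4}\,\mathrm{polylog}(H/\varepsilon)$, where earlier arguments need a factor $\sqrt H$. The variance and the exponent $1/4$ are optimal, and no isotropic Gaussian training noise has this property. **(2)** Averaged over the environment's motor noise level, distillation nearly matches the optimal *latent* policy. In a $\delta$-perturbed Block MDP with $A$ actions and arbitrary stochastic dynamics, the average regret is at most $A\delta$ at every horizon. In contrast, distilling the optimal expert can fail throughout a constant range of noise levels.

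## 1 Introduction

A robot that acts from camera images does not see its own state, but its simulator does. Privileged expert distillation exploits this in two stages. It trains an expert on the latent state by reinforcement learning (RL), and then trains a student to predict the expert's actions from observations (Chen et al., 2019). The method avoids RL over observation histories. Its weakness is that the student cannot predict the expert exactly, however much data it has.

Song et al. (2025) studied this weakness in the *$\delta$-perturbed Block MDP*, where an observation identifies the state except with probability $\delta$. For deterministic dynamics, they showed that distillation loses only $O(\delta)$. For stochastic dynamics, they showed that the student's trajectories can be at total variation distance $\Omega(\min\{1,\delta H\})$ from the expert's. This suggests that distillation should be abandoned for long, stochastic tasks.

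**Choosing the expert.** The same paper reports an intervention that this theory does not explain. In locomotion tasks, an expert trained with *more* motor noise than the target environment has can produce a better student. The authors discuss a horizon-one toy model, note that it yields no general guarantee, and leave the design of such interventions open. We ask: (i) can random noise in training pay for systematic errors in deployment, (ii) which noise should be used, and (iii) how much advantage over distillation is then left to RL?

**Our contributions.**

1. For finite action sets, we characterize the training noises that protect an optimal expert in every MDP. They are given by resolvents of Markov generators, and any other noise can fail completely (Theorem 3.1).
2. We show that, on average over the motor noise level, distillation has regret at most $A\delta$ in every perturbed Block MDP (Theorem 4.1). A similar bound holds for continuous states with additive sensor error (Theorem 4.2). The extra training noise is necessary (Proposition 4.3).
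3. Our main technical result treats continuous actions. Random training noise of variance $(1+\theta)r^2$ pays for worst-case imitation errors of size $r$ (Theorem 5.1). No stability, Lipschitz or recoverability assumption is made. At typical noise levels, this gives regret that depends only polylogarithmically on $H$ (Theorem 5.2).
4. We prove lower bounds on the variance, the dimension dependence and the horizon dependence. We also show that Gaussian training noise, the usual choice, breaks down at polynomial horizons (Theorem 5.4).

## 2 Preliminaries

A latent MDP has horizon $H$, Borel state spaces, and an action set $\mathcal A$ that is either finite of size $A$ or equal to $\mathbb R^k$. An arbitrary kernel maps $(s_h,a_h)$ to a nonnegative reward and a next state. From any step and state, the total reward is at most $1$. A policy is *executable* if it uses only the observations $x_{1:h}$ and its own past choices.

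**Motor noise.** A policy chooses a *command* $m_h$. The executed action is drawn from $N(\cdot\mid m_h)$, where $N$ is a Markov kernel called the motor noise. On $\mathbb R^k$, we identify a law with the kernel that adds an independent sample of it. We write $\gamma_\tau=\mathcal N(0,\tau I)$, and $Z$ denotes a sample of $\gamma_1$.

Let $J_N(\pi)$ be the value of $\pi$ under noise $N$, and let $J_N^\star$ be the optimal value when the state is observed. The *regret* of $\pi$ is $J_N^\star-J_N(\pi)$. No executable policy exceeds $J_N^\star$, so a regret bound also limits the advantage of every RL method.

**Experts and students.** The expert is trained under a noise $T$, and the student is deployed under a noise $D$. Let $V_h$ be the optimal value function under $T$. Let $Q_h(s,a)\in[0,1]$ be the expectation of the reward plus $V_{h+1}$ when $a$ is executed at $s$. Define

$$F_h(s,m)=\mathbb E_{a\sim T(\cdot\mid m)}Q_h(s,a),\qquad G_h(s,m)=\mathbb E_{a\sim D(\cdot\mid m)}Q_h(s,a).$$

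Then $V_h(s)=\sup_mF_h(s,m)$. An *expert* is a sequence of maps $\pi_h^{\mathsf{lat}}$ from states to commands. Its gap is $\mathrm{gap}_h(s)=V_h(s)-F_h(s,\pi_h^{\mathsf{lat}}(s))$, and it is *optimal* if all its gaps vanish.

A *student* $\hat\pi$ is any rule that chooses $m_h$ before the motor noise of step $h$ is drawn. This includes executable policies and adversaries who see the whole latent history. Telescoping $V_h$ gives the performance difference identity (Kakade and Langford, 2002):

$$J_D(\hat\pi)-J_T^\star=\sum_{h=1}^H\mathbb E^{\hat\pi}\big[G_h(s_h,m_h)-V_h(s_h)\big].\tag{1}$$

We drop $h$ and $s$ when they are fixed. The letters $c,C$ denote positive universal constants.

**Appendices.** Appendix A discusses further related work. Appendices B–E contain the proofs.

## 3 Protective Noise and a Maximum Principle

### 3.1 Prior Work: Noise as a Change of Measure

Suppose the motor noise is $\gamma_{\sigma^2}$ and the student stays within distance $r$ of the expert. The two trajectory laws then have KL divergence at most $Hr^2/(2\sigma^2)$, so the values differ by at most $r\sqrt H/(2\sigma)$. Randomized smoothing gives the sharp form of this bound (Kumar et al., 2022).

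When $H\gg(\sigma/r)^2$, the two laws can be almost singular, and comparing them gives nothing. We instead compare values directly, using the fact that the expert is *optimal* for its training noise.

### 3.2 Which Noises Protect an Expert?

Let $\mathcal A$ be finite, and write kernels as row-stochastic matrices. In this subsection only, $D$ describes the whole channel from the expert's command to the executed action, including the student's errors. A *rate matrix* has nonnegative off-diagonal entries and zero row sums.

**Theorem 3.1.** *For any kernels $T$ and $D$:*

*(a) If $D=(I-L)T$ for some rate matrix $L$, then in every MDP, every optimal expert satisfies $J_D(\pi^{\mathsf{lat}})\ge J_T^\star$.*

*(b) Otherwise, for every $\varepsilon>0$ there are an MDP and an optimal expert with $J_T^\star\ge1-\varepsilon$ and $J_D(\pi^{\mathsf{lat}})\le\varepsilon$.*

Part (a) is a maximum principle. We have $G=F-LF$, and $LF\le0$ at every maximizer of $F$. Hence every term of (1) is nonnegative.

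The condition reads $T=(I-L)^{-1}D$. That is, training should first run a Markov chain on the command for an *exponentially distributed* time, and then apply $D$. Uniform action noise is a resolvent $(I-L)^{-1}$. Gaussian noise is Brownian motion run for a *fixed* time, and we will see that the difference matters.

## 4 Distillation is Competitive for Stochastic Dynamics

In this section $\mathcal A$ is finite. Motor noise of level $\eta\in[0,1]$ replaces the command by a uniform action with probability $\eta$. We write $J_\eta$ and $J_\eta^\star$ for the corresponding values. The expert is greedy: $\pi_h^{\mathsf{lat}}(s)\in\arg\max_aQ_h(s,a)$.

### 4.1 The Perturbed Block MDP

We use only one property of the $\delta$-perturbed Block MDP. There are decoders $\phi_h$ such that, given $s_h$ and the past, $\phi_h(x_h)\ne s_h$ with probability at most $\delta$. In particular, the corruptions may be dependent over time.

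**Smoothed distillation.** For deployment at level $\eta$:

1. Compute the expert at level $\eta'=\min\{1,\eta+A\delta\}$. Set $w_h(s)=\max_aQ_h(s,a)-\min_aQ_h(s,a)$.
2. For $h=1,\dots,H$, collect $N$ fresh trajectories by running $\hat\pi_{1:h-1}$ at level $\eta$. Choose $\hat\pi_h$ from a class $\Pi_h$ of executable rules to minimize the empirical mean of $w_h(s_h)\mathbf 1\{m_h\ne\pi_h^{\mathsf{lat}}(s_h)\}$.

Step 2 is the Forward algorithm of Ross and Bagnell (2010) with state-dependent weights.

**Theorem 4.1.** *Consider any $\delta$-perturbed Block MDP with $A\delta\le1$. Suppose that $\pi_h^{\mathsf{lat}}\circ\phi_h\in\Pi_h$ for all $h$, and let $|\Pi|=\max_h|\Pi_h|$. For each $\eta$, with probability at least $1-p$,*

$$J_\eta(\hat\pi)\ge J_{\eta'}^\star-\varepsilon_N,\qquad\varepsilon_N=H\sqrt{2\log(2H|\Pi|/p)/N}.$$

*Moreover, $J_\eta^\star-J_{\eta'}^\star$ is nonnegative and*

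$$\int_0^1\big(J_\eta^\star-J_{\eta'}^\star\big)\,d\eta\le A\delta.$$

Thus the regret is at most $\kappa+\varepsilon_N$ outside a set of levels of measure $A\delta/\kappa$. The horizon enters only through the sampling error, which vanishes as $N$ grows. In the tabular case, $\Pi_h$ can consist of all maps from the current observation to commands. Given the latent MDP, both steps then take polynomial time.

### 4.2 Additive Sensor Error

The same intervention works when the state is never decoded exactly. Call an MDP with Euclidean states *$\sigma$-diffusive* if it has the following form. An arbitrary kernel receives $s_h+\sigma Z_h'$ and $a_h$, and outputs a reward and a point $\bar s_{h+1}$. The states are $s_h=\bar s_h+\sigma Z_h$, where all the $Z_h$ and $Z_h'$ are independent standard Gaussians. So the state is perturbed both before it is sensed and before the action takes effect.

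The sensor reports $x_h=s_h+y_h$. The error $y_h$ is chosen before $Z_h$ is drawn and may depend on the entire past, including $\bar s_h$. We assume $\mathbb E[\,|y_h|\mid\text{past}\,]\le r$, which allows persistent bias.

**Theorem 4.2.** *Fix an integer $n\ge2$ and suppose that $\alpha:=36An^{3/2}r/\sigma\le1$. Train the expert at level $\eta'=\min\{1,\eta+\alpha\}$. In every $\sigma$-diffusive MDP, the student $m_h=\pi_h^{\mathsf{lat}}(x_h)$ satisfies*

$$J_\eta(\hat\pi)\ge J_{\eta'}^\star-3AHne^{-n}.$$

*Its regret, averaged over $\eta\in[0,1]$, is therefore at most $\alpha+3AHne^{-n}$.*

Choosing $n$ logarithmic gives average regret $\tilde O(Ar/\sigma)$ in any state dimension.

### 4.3 The Optimal Expert Can Fail at Every Level

Averaging over the level is not enough by itself. The choice of expert is essential.

**Proposition 4.3.** *For every $\delta\in(0,1/2)$, there is a $\delta$-perturbed Block MDP with $A=2$ and $H=\tilde O(\delta^{-3})$ in which the following hold for every $\eta\in[0,1/2]$.*

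- *Some executable policy has value at least $0.89$.*
- *Fix any expert that is optimal at level $\eta$. Every executable student that copies it at the steps where the state is observed exactly has value at most $0.01$.*

**Comparison with RL.** For RL with $L$ stacked frames, Song et al. (2025) obtain suboptimality $(8\delta)^{L/3}\,\mathrm{poly}(S,X,H)$ in time exponential in $L$, where $S$ and $X$ count states and observations. By Theorem 4.1, this computation can improve on smoothed distillation by at most $A\delta$ on average over the level. Up to the factor $A$, that is the guarantee previously known for deterministic dynamics. It is consistent with their total variation lower bound, because our student need not reproduce the expert's trajectories.

## 5 Random Noise Pays for Worst-Case Errors in Continuous Control

Now let $\mathcal A=\mathbb R^k$. Any saturation of the actuators is treated as part of the dynamics. The student's error is $y_h=m_h-\pi_h^{\mathsf{lat}}(s_h)$. The argument of Section 4 pays a factor equal to the number of actions, so it does not apply. We want training noise that is as small as the error itself.

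### 5.1 The Main Theorem

Fix $\varepsilon\in(0,1)$ and let $n=\max\{2,\lceil\log(H/\varepsilon)\rceil\}$. The deployment noise $\xi$ is the law of $\sigma\sqrt Y Z$, in one of two cases.

- **Gaussian noise:** $Y=1$. Set $d=k$.
- **Jittered noise:** $Y$ is $1/2$ plus a sum of $n$ independent exponential variables of mean $1/(2n)$. Set $d=0$.

Both have covariance $\sigma^2I$. The noise may come from the environment, or the student may add it.

**Theorem 5.1.** *Let $\theta\in(0,1]$ and*

$$0<r\le R\le\frac{c\,\theta^{3/2}\,\sigma}{n^{11/4}(n+d)^{1/4}}.$$

*There is an explicit mixture $\rho$ of centered isotropic Gaussians, determined by $(r,R,\theta,n)$ and with covariance at most $(1+\theta)r^2I$, such that the following holds for the training noise $\xi*\rho$. For every MDP and every expert, there are weights $w_h(s)\in[0,R^{-2}]$ such that every student satisfies*

$$J_\xi(\hat\pi)\ge J_{\xi*\rho}^\star-\varepsilon-\sum_{h=1}^H\mathbb E^{\hat\pi}\Big[\ell_h-r^2w_h(s_h)+\tfrac{23}{\theta}\,\mathrm{gap}_h(s_h)\Big],$$

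*where $\ell_h=w_h(s_h)\min\{|y_h|,R\}^2+\mathbf 1\{|y_h|>R\}$.*

*In particular, if the expert is optimal, $|y_h|\le R$, and $\mathbb E[\,|y_h|^2\mid s_h]\le r^2$ for all $h$, then*

$$J_\xi(\hat\pi)\ge J_{\xi*\rho}^\star-\varepsilon.$$

So imitation error has a threshold. Below it, the student attains the return that the expert achieved in training, even if its errors are biased or adversarial.

The weights are Gaussian averages of the expert's advantage function, so $\ell_h\in[0,2]$ can serve as a regression loss. Suppose each $\Pi_h$ contains a rule that meets the two error conditions under any roll-in. Then Forward with this loss attains the last bound up to $2\varepsilon_N$, by the proof of Theorem 4.1.

The jittered case applies to an MDP with no motor noise at all. Ordinary RL with random noise of size $O(rn^3)$ per coordinate yields a randomized policy that withstands an adaptive adversary who moves every command by $r$. This holds in every dimension and needs no adversarial training.

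**The noise and the proof idea.** The law $\rho$ is a sum of a geometric number of independent Gaussian kicks, which makes it a resolvent. Let $\nu$ be the kick law multiplied by the mean number of kicks $\lambda$, and let $u=V-F\ge0$. Then

$$G-V=\nu*u-(1+\lambda)u.\tag{2}$$

An optimal expert sits at a zero of $u$. We must therefore show that, near any zero, $u$ is dominated by $\nu*u$.

An absolute bound on the Taylor remainder would be paid at every step and would compound. We instead bound the derivatives of $u$ by local averages *of $u$ itself* (Lemma B.3). Small kicks then pay for the quadratic term, and rare larger kicks pay for the remainder.

### 5.2 Regret at Typical Noise Levels

The benchmark in Theorem 5.1 includes the training noise. For most Gaussian noise levels, it can be replaced by the optimal latent value of the target environment.

**Theorem 5.2.** *There is $\beta=Cn^{13/2}\sqrt{n+k}\;r^2$ with the following property. Let $\rho$ be the noise of Theorem 5.1 with $R=r$ and $\theta=1$. Fix any MDP and any $\tau\ge4\beta$. Take an expert whose gaps under $\gamma_\tau*\rho$ are at most $\varepsilon/(23H)$. Every student with $|y_h|\le r$ for all $h$ satisfies*

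$$J_{\gamma_\tau}(\hat\pi)\ge J^\star_{\gamma_{\tau+\beta}}-3\varepsilon.$$

*Consequently, if $\sigma^2\ge4\beta$ and $\tau$ is uniform on $[\sigma^2,2\sigma^2]$, the expected regret of such students is at most*

$$\beta/\sigma^2+3\varepsilon=\tilde O\big(\sqrt k\,r^2/\sigma^2\big)+3\varepsilon.$$

In fixed dimension, a band-limited deployment noise removes even the logarithmic factors from the comparison with the training return.

**Proposition 5.3.** *For every $k$ there is $C_k$ such that the following holds. For every $r>0$, there are centered laws $\xi,\rho$ with covariances at most $C_kr^2I$ such that, in every MDP of every horizon, every student within distance $r$ of an optimal expert has $J_\xi(\hat\pi)\ge J^\star_{\xi*\rho}$.*

### 5.3 Lower Bounds

Let $\xi=\gamma_{\sigma^2}$. Say that $\rho$ *fails at horizon $H$* if there are an MDP of horizon $H$, an optimal expert, and a student within distance $r$ of it, such that $J^\star_{\xi*\rho}\ge0.99$ and $J_\xi(\hat\pi)\le0.01$.

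**Theorem 5.4.** *Let $0<r\le\sigma$ and $\theta\in(0,1]$, and let $\zeta\sim\rho$.*

*(a) If $\mathbb E|\zeta|^2\le(1-\theta)kr^2$ and $r^2\le\theta\sigma^2$, then $\rho$ fails at every $H\ge C\theta^{-2}(\sigma/r)^4$.*

*(b) If $\rho=\gamma_\tau$ for any $\tau\ge0$, and $r^2\le\sigma^2/2$, then $\rho$ fails at every $H\ge C(\sigma/r)^8$.*

*(c) Every $\rho$ fails at every $H\ge C\exp(10\sigma^2/r^2)$.*

*(d) Let $\Gamma\ge1$ and $\varepsilon\le1/4$. Suppose that $J_\xi(\hat\pi)\ge J^\star_{\xi*\rho}-\Gamma\,\mathrm{gap}-\varepsilon$ for every one-state MDP of horizon one, every expert, and every student within distance $r$ of it. Then $r^2\le C\Gamma\sigma^2(k^{-1/2}+\varepsilon)$.*

Part (a) shows that the variance in Theorem 5.1 is optimal, including its leading constant. Part (d) shows that the factor $k^{1/4}$ is necessary for Gaussian deployment noise. The table summarizes the horizon dependence for fixed $k$ and accuracy.

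| Extra training noise | Dependence on the student's error $r$ |
|---|---|
| None, analyzed by change of measure | safe for $r\lesssim\sigma H^{-1/2}$ |
| None | fails for $r\gtrsim\sigma H^{-1/4}$ |
| Isotropic Gaussian, any variance | fails for $r\gtrsim\sigma H^{-1/8}$ |
| Theorem 5.1 | safe for $r\lesssim\sigma/\log^3H$ |
| Any additive noise | fails for $r\gtrsim\sigma/\sqrt{\log H}$ |

## 6 Limitations and future work

At a fixed noise level, our benchmark is the optimal value under slightly more noise, and this can be much smaller than the original optimum. Some exceptional levels are unavoidable. If reward requires matching $H$ noisily observed random bits, then at level $0$ every executable policy has regret near $1$ for large $H$.

Section 4 needs no assumption on how predictable the expert is. Section 5 assumes that the student can track the smoothed expert on the states the student visits. We do not show that training noise makes a continuous-action expert easier to predict. Our losses are weighted, and we make no claim for unweighted DAgger. Finally, the constants and logarithmic powers in Theorem 5.1 are large, and we have not tested the proposed noise experimentally.

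## A Additional Related Work

**Optimal policies under action noise.** Optimizing a policy for its own exploration noise goes back at least to John (1994). The closest result to Theorem 3.1 is due to Shani et al. (2019). They show that a policy optimal under $\epsilon$-greedy noise does not get worse when that noise is reduced, and that this monotonicity can fail for Gaussian noise. Theorem 3.1 gives the exact condition for an arbitrary error channel on a finite action set. Theorem 5.4(b) is a quantitative form of their negative observation.

**Robust RL.** Tessler et al. (2019) obtain robustness to action perturbations by training against an adversary. Eysenbach and Levine (2022) relate entropy regularization to robust objectives. Kumar et al. (2022) certify Gaussian-smoothed policies against observation perturbations with a total $\ell_2$ budget per episode. Their certificate holds for every policy and is tight in that generality. Ours allows a budget at every step because it uses optimality.

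**Noise in imitation learning.** Laskey et al. (2017), Block et al. (2023), Maran et al. (2023) and Zhang et al. (2025) inject noise around a *given* expert, whereas we retrain the expert. Simchowitz et al. (2025) show that offline error can grow exponentially when a policy is rolled out. We study the separate passage from on-policy error to value. Weighting the imitation loss by the expert's values follows Ross and Bagnell (2014).

**Privileged information.** Cai et al. (2024) analyze distillation under exact decodability, and Warrington et al. (2021) adapt the expert to the student iteratively. Golowich et al. (2022) learn observable POMDPs without privileged information in quasi-polynomial time.

**Analytic tools.** The positive maximum principle for Markov generators is classical (Courrège, 1965), as is the use of nonnegativity to control odd derivatives (Glaeser, 1963). Extrapolation from square nodes underlies central differences and Špalek's (2008) dual polynomial. Averaging over the noise level is in the spirit of smoothed analysis (Spielman and Teng, 2004).

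## B Technical Lemmas

The first lemma turns a one-step deficit into complete failure.

**Lemma B.1.** *Let $Q:\mathcal A\to[0,1]$, and let $F$ and $G$ be its averages under $T$ and $D$. Suppose that $m$ maximizes $F$ and that $G(m')\le F(m)-g$, with $g>0$. For every $H$, there is an MDP in which always commanding $m$ is optimal, $J_T^\star\ge1-e^{-Hg^2/2}$, and always commanding $m'$ has value at most $e^{-Hg^2/2}$ under $D$.*

*Proof.* Executing $a$ yields a success with probability $Q(a)$, and the state counts successes. The only reward is $1$ at the end if the count is at least $H(F(m)-g/2)$. By backward induction, the optimal value is nondecreasing in the count. Hence $m$ is optimal at every state. Both bounds follow from Hoeffding's inequality. ∎

Write $P_\tau f=\gamma_\tau*f$, so that $\partial_\tau P_\tau=\frac12\Delta P_\tau$. Below, $n\ge2$ is an integer, $v$ is a unit vector, and $Z_v=\langle Z,v\rangle$. We use the Hermite formula

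$$\partial_v^iP_\tau f(m)=\tau^{-i/2}\,\mathbb E\big[\mathrm{He}_i(Z_v)f(m+\sqrt\tau Z)\big],\qquad\mathbb E\,\mathrm{He}_i(Z_v)^2=i!.\tag{3}$$

**Lemma B.2.** *Let $f:\mathbb R^k\to[0,1]$ be measurable.*

*(i) For $i\in\{2,4\}$, we have $|\partial_v^iP_\tau f|\le C(n/\tau)^{i/2}(P_\tau f+e^{-n})$.*

*(ii) If $0<\kappa\le1$ and $|y|\le\frac\kappa3\sqrt{\tau/n}$, then $P_\tau f(m+y)\ge e^{-\kappa}\big(P_\tau f(m)-e^{-2n}\big)$.*

*Proof.* The event $\mathcal E=\{|Z_v|\le2\sqrt n\}$ has probability at least $1-e^{-2n}$. For (i), split (3) according to $\mathcal E$. Use $|\mathrm{He}_i(Z_v)|\le Cn^{i/2}$ on $\mathcal E$, and Cauchy–Schwarz on its complement.

For (ii), write $y=z\sqrt\tau\,v$ with $0\le z\le\kappa/(3\sqrt n)$. Then

$$P_\tau f(m+y)=\mathbb E\big[f(m+\sqrt\tau Z)\,e^{zZ_v-z^2/2}\big],$$

and the exponent is at least $-\kappa$ on $\mathcal E$. ∎

Now let $\xi$ be either noise from Section 5.1, with $\sigma=1$. Define

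$$\mathcal U=\{u=\xi*g:\ \|g\|_\infty\le1,\ u\ge0\}.$$

The function $g$ may change sign. The class $\mathcal U$ is closed under convolution with probability measures. Put

$$\Lambda=4\sqrt{n(n+d)},\qquad t_0=\frac1{16n\Lambda}.$$

**Lemma B.3.** *There is a universal $C_0\ge1$ with the following property. Let $0<t\le t_0$ and $K=\sum_{j=1}^nj^{-2}P_{j^2t}$. For all $u\in\mathcal U$ and $a\in[0,t]$, pointwise,*

$$\max\big\{|\partial_v^4u|,\ |\partial_v^2\Delta u|\big\}\le C_0\,n^2t^{-2}\big(KP_au+e^{-n}\big).$$

*Proof.* Lemma B.2(i) controls the derivatives of $P_\tau u$ for $\tau>0$. We extrapolate these bounds to $\tau=0$.

**Step 1: smoothness in $\tau$.** Convolution with $\xi$ factors as $\Xi P_{1/2}$. We claim that $(\Delta/2)^n\Xi$ has norm at most $\Lambda^n$ for the supremum norm.

In the jittered case, $\Xi=\mathcal R^n$ with $\mathcal R=\int_0^\infty2ne^{-2n\tau}P_\tau\,d\tau$. Integration by parts gives $(\Delta/2)\mathcal R=2n(\mathcal R-I)$, which has norm at most $4n=\Lambda$.

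In the Gaussian case, $\Xi=P_{1/2}$. For $p,q$ near $1$, the Gaussian densities satisfy

$$\int\gamma_p\gamma_q/\gamma_1=\big(1-(p-1)(q-1)\big)^{-k/2}.$$

Differentiating $n$ times in each variable at $p=q=1$ gives

$$\int\big(\partial_\tau^n\gamma_\tau|_{\tau=1}\big)^2/\gamma_1=n!\prod_{j=0}^{n-1}(k/2+j)\le\big(n(n+k)\big)^n.$$

By Cauchy–Schwarz and scaling, $\|\partial_\tau^n\gamma_\tau\|_1\le\tau^{-n}(n(n+k))^{n/2}$. Taking $\tau=1/2$ proves the claim.

Fix $m$ and set $f_i(\tau)=\partial_v^iP_\tau u(m)$ for $i\in\{2,4\}$. By (3), $\|\partial_v^iP_{1/2}g\|_\infty\le C$. Hence $|f_i^{(n)}(\tau)|\le C\Lambda^n$ for all $\tau\ge0$.

**Step 2: extrapolation weights.** Let $\tau_j=a+j^2t\le2j^2t$ for $1\le j\le n$. Let $L_j$ be the Lagrange basis polynomials for these nodes. Then

$$|L_j(0)|=\prod_{i\ne j}\frac{i^2+a/t}{|i^2-j^2|}\le\frac{2(n!)^2}{(n-j)!\,(n+j)!}\prod_{i\ge1}(1+i^{-2})\le11.$$

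Also $|L_j'(0)|=|L_j(0)|\sum_{i\ne j}\tau_i^{-1}\le22/t$.

**Step 3: remainders.** The interpolation error for $f_4$ at $0$ is at most

$$C\Lambda^n\frac{\prod_j\tau_j}{n!}\le C(2tn\Lambda)^n\le C8^{-n}.$$

Let $p$ be the interpolant of $f_2$. By Rolle's theorem, $p'$ interpolates $f_2'$ at $n-1$ points, one in each interval $(\tau_{j-1},\tau_j)$. Hence

$$|f_2'(0)-p'(0)|\le C\Lambda^n\frac{\prod_{j\ge2}\tau_j}{(n-1)!}\le\frac{Cn8^{-n}}t.$$

It follows that

$$|f_4(0)|\le11\sum_j|f_4(\tau_j)|+Ce^{-n},\qquad|f_2'(0)|\le\frac{22}t\sum_j|f_2(\tau_j)|+\frac{Ce^{-n}}t.$$

Lemma B.2(i) gives $|f_i(\tau_j)|\le C\big(n/(j^2t)\big)^{i/2}\big(P_{\tau_j}u(m)+e^{-n}\big)$. Since $f_4(0)=\partial_v^4u(m)$, $f_2'(0)=\frac12\partial_v^2\Delta u(m)$ and $t\le1$, the lemma follows. ∎

## C Omitted Proofs for Finite Actions

### C.1 Proof of Theorem 3.1

Part (a) was proved in Section 3.2. For (b), write $T_m$ and $D_m$ for the rows of the two kernels. The equation $D=(I-L)T$ says exactly that

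$$D_m-T_m=\sum_{m'\ne m}L_{mm'}(T_m-T_{m'})\quad\text{for every }m.$$

If no rate matrix satisfies it, then for some $m$ the left side lies outside the cone generated by the vectors $T_m-T_{m'}$. Farkas' lemma gives a vector $Q$ with $\langle T_m-T_{m'},Q\rangle\ge0$ for all $m'$, and $\langle D_m-T_m,Q\rangle<0$. An increasing affine map puts $Q$ in $[0,1]$ and preserves these inequalities. Now apply Lemma B.1 with $m'=m$ and $H$ large. ∎

### C.2 Proof of Theorem 4.1

Let $\bar Q$ be the mean of $Q$ over actions. For any deployment level $\eta$ and training level $\eta'$,

$$G(m)-V=(\eta'-\eta)\big(\max Q-\bar Q\big)-(1-\eta)\big(\max Q-Q(m)\big).\tag{4}$$

Here $\eta'-\eta\ge(1-\eta)A\delta$ and $\max Q-\bar Q\ge w/A$. Therefore

$$G(m)-V\ge(1-\eta)\,w\,\big(\delta-\mathbf 1\{m\ne\pi^{\mathsf{lat}}(s)\}\big).$$

Under any roll-in, the rule $\pi_h^{\mathsf{lat}}\circ\phi_h$ has expected weighted loss at most $\delta\,\mathbb Ew_h(s_h)$. The losses lie in $[0,1]$. Apply Hoeffding's inequality conditionally on the earlier batches, with a union bound over $\Pi_h$ and $h$. With probability at least $1-p$, every $\hat\pi_h$ then has expected loss at most $\delta\,\mathbb Ew_h(s_h)+\varepsilon_N/H$. The roll-in at step $h$ is that of the final student, so (1) gives the first claim.

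A policy can add uniform noise to its own commands, so $J_\eta^\star$ is nonincreasing in $\eta$. Extend it by $J_1^\star$ for $\eta>1$. For every $\alpha\ge0$,

$$\int_0^1(J_\eta^\star-J_{\eta+\alpha}^\star)\,d\eta=\int_0^\alpha J_\eta^\star\,d\eta-\int_1^{1+\alpha}J_\eta^\star\,d\eta\le\alpha.\tag{5}$$

Take $\alpha=A\delta$. ∎

### C.3 Proof of Theorem 4.2

Rescale so that $\sigma=1$. Condition on the past and on $y_h=y$, so that $s_h\sim\mathcal N(\bar s_h,I)$. Let $\|\cdot\|$ denote the $L^1$ norm under this law.

Put $f_a(s)=Q(s,a)-\bar Q(s)$ and $f^\star=\max_af_a$. Since the MDP is diffusive, $f_a=P_1g_a$ for some $g_a$ with $|g_a|\le1$. Since $\sum_af_a=0$, we have $\sum_a|f_a|\le2Af^\star$.

The student's loss is $\ell(s)=f^\star(s)-f_{\pi^{\mathsf{lat}}(s+y)}(s)$. Because the expert is greedy, it satisfies both

$$\ell(s)\le\sum_a|f_a(s)|\qquad\text{and}\qquad\ell(s)\le\sum_a|f_a(s+y)-f_a(s)|.$$

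Let $z_0=1/(3\sqrt n)$. If $|y|\ge z_0/2$, the first bound gives $\|\ell\|\le12A\sqrt n\,|y|\,\|f^\star\|$.

Otherwise write $y=|y|v$, fix $f=f_a$, and consider the $L^1$-valued function $\Psi(z)=f(\cdot+zv)$ on $[-z_0,z_0]$. Lemma B.2(ii), applied to $|f|$, gives $\|\Psi(z)\|\le e\|f\|+e^{-2n}$. Let $p$ be the Taylor polynomial of $\Psi$ at $0$ of degree $n-1$. By (3),

$$\|\Psi(z)-p(z)\|\le z_0^n/\sqrt{n!}\le e^{-n}.$$

Bernstein's inequality says that a real polynomial of degree at most $n$, bounded by $B$ on $[-z_0,z_0]$, has derivative at most $nB/\sqrt{z_0^2-z^2}$ in absolute value at $z$. Apply it to $p$ composed with each linear functional of norm one. For $|z|\le z_0/2$, this gives $\|p'(z)\|\le(2n/z_0)(3\|f\|+2e^{-n})$. Hence

$$\|\Psi(|y|)-\Psi(0)\|\le18n^{3/2}|y|\,\|f\|+3ne^{-n}.$$

In both cases, $\|\ell\|\le36An^{3/2}|y|\,\|f^\star\|+3Ane^{-n}$. The quantity $\|f^\star\|$ does not depend on $y$. Averaging over $y$ and then over the past gives $\mathbb E\ell\le\alpha\,\mathbb Ef^\star+3Ane^{-n}$.

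By (4), $G-V\ge(1-\eta)(\alpha f^\star-\ell)$ at the student's command. The theorem follows from (1) and (5). ∎

### C.4 Proof of Proposition 4.3

**Construction.** There are $n=\lceil8/\delta\rceil$ rounds. Each has a *vote* of $\ell$ steps followed by a *trial* of $\ell$ steps. Here $\ell$ is the least odd integer with $q:=\exp(-\ell\delta^2/32)\le1/(200n)$.

Round $i$ is accepted if most of the executed actions in its vote equal $1$. At each trial step, the state contains a fresh uniform bit. An accepted trial is passed if the executed action equals the bit in at least a fraction $i/n$ of its steps. Failing an accepted trial leads to an absorbing state with no reward, and a declined trial has no effect. An agent that survives all rounds with $j$ passes receives $0.9+0.1j/n$.

The state holds the necessary counters. The sensor reports it exactly, except that it flips the fresh bit with probability $\delta$.

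**Analysis.** A command is executed with probability $p=1-\eta/2\ge3/4$. By Hoeffding's inequality, noise overturns a unanimous vote with probability at most $q$. Always voting to decline therefore has value at least $0.9(1-nq)\ge0.89$.

A latent policy can match each bit with probability $p$. An executable policy matches it with conditional probability at most $p-\delta(1-\eta)\le p-\delta/2$. Choose $i$ with $i/n\in[p-3\delta/8,\ p-\delta/8]$. A latent policy can pass trial $i$ with probability at least $1-q$, while an executable policy passes it with probability at most $q$.

Let $V(j)>0$ be the optimal latent value after round $i$ with $j$ passes. An extra pass raises every nonzero final reward by $0.1/n$, so $V(j+1)\ge(1+0.1/n)V(j)$. Since $(1-q)(1+0.1/n)>1$, accepting round $i$ is strictly better than declining it.

Every optimal expert therefore maximizes the probability of accepting round $i$, which makes that probability at least $1-q$. The vote is observed exactly, so the student accepts with the same probability. It survives round $i$ with probability at most $2q\le0.01$. ∎

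## D Omitted Proofs for Continuous Actions

For a symmetric finite measure $\nu$ of mass $\lambda$, define the probability measure

$$\rho=\frac1{1+\lambda}\sum_{i\ge0}\Big(\frac\nu{1+\lambda}\Big)^{*i}.\tag{6}$$

This is the law of a sum of kicks drawn from $\nu/\lambda$, whose number is geometric with mean $\lambda$. Its covariance is $\int\zeta\zeta^\top d\nu(\zeta)$.

We have $(1+\lambda)\rho=\delta_0+\nu*\rho$. With $G=\xi*Q$ and $F=\rho*G$, this gives $(1+\lambda)F=G+\nu*F$, which is equivalent to (2). Note also that $u=V-F=\xi*(V-\rho*Q)$, with $|V-\rho*Q|\le1$.

### D.1 Proof of Theorem 5.1

Rescale so that $\sigma=1$. Let $C_1=3C_0$ and set

$$\vartheta=\frac\theta{10},\qquad b=\frac{9nR^2}{\vartheta^2},\qquad t=\frac{2C_1n^3b}\vartheta,\qquad\mu=\frac{C_1n^2b^2}{t^2},\qquad\lambda_0=\frac{e^{4\vartheta}r^2}b.$$

Choose the constant $c$ so that the hypothesis on $R$ is exactly $t\le t_0$. Define $\rho$ by (6), with

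$$\nu=\lambda_0\Big(\gamma_b+\mu\sum_{j=1}^nj^{-2}\gamma_{b+j^2t}\Big).$$

We have $b\le t$, $\mu=\vartheta b/(2nt)\le1$, $\lambda_0\le\vartheta^2/12$ and $\lambda\le3\lambda_0\le\vartheta$. The variance of each coordinate of $\rho$ is at most

$$\lambda_0\big(b+\mu(2b+nt)\big)\le\lambda_0b(1+\vartheta)\le e^{5\vartheta}r^2\le(1+\theta)r^2.$$

Fix a step and a state, and let $m$ be the expert's command. Then $u\in\mathcal U$, and $u(m)$ is the expert's gap. Put

$$W=KP_bu(m)+e^{-n},\qquad M=\frac{C_1n^2W}{t^2},\qquad B=\frac{P_bu(m)}b+bM=\frac{P_bu(m)+\mu W}b.$$

Define the weight $w=e^{3\vartheta}B$. Since $u\le1$ and $W\le3$, we have $wR^2\le1$. Fix $y=|y|v$ with $|y|\le R$.

**Step 1: bound the curvature.** We show that

$$\partial_v^2u(m)\le\tfrac2bP_bu(m)+bM.\tag{7}$$

Factor $P_\tau=P_\tau^\parallel P_\tau^\perp$ into smoothing along $v$ and smoothing orthogonal to $v$. For $z\in[0,b]$, let $u_z=P_z^\parallel P_b^\perp u\in\mathcal U$ and $\psi(z)=u_z(m)$. Then

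$$\psi(0)\ge0,\qquad\psi(b)=P_bu(m),\qquad\psi'(b)=\tfrac12\partial_v^2P_bu(m),\qquad\psi''(z)=\tfrac14\partial_v^4u_z(m).$$

The one-dimensional Gaussian density of variance $z+j^2t$ is at most $\sqrt2$ times the density of variance $b+j^2t$. Since $u\ge0$, this gives $Ku_z\le\sqrt2\,KP_bu$. Lemma B.3 with $a=0$ therefore yields $|\psi''|\le M/2$. Expanding $\psi(0)\ge0$ around $b$, we obtain

$$\partial_v^2P_bu(m)\le\tfrac2bP_bu(m)+bM/2.$$

Next, apply Lemma B.3 to $P_zu$ with $a=b-z$. It gives

$$|\partial_v^2P_bu(m)-\partial_v^2u(m)|\le\frac12\int_0^b|\partial_v^2\Delta P_zu(m)|\,dz\le bM/2.$$

Together these prove (7).

**Step 2: bound $u$ at the student's command.** Every point $m'$ within distance $R/\vartheta=\frac13\sqrt{b/n}$ of $m$ satisfies $KP_bu(m')+e^{-n}\le3W$, by Lemma B.2(ii) with $\kappa=1$. Lemma B.3 with $a=b$ then gives $|\partial_v^4u(m')|\le M$. So the function $\varphi(z)=u(m+zy)\ge0$ satisfies $|\varphi^{(4)}(z)|\le M|y|^4$ for $|z|\le1/\vartheta$.

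Let $\alpha_1=1/(\vartheta(1+\vartheta^2))$ and $\alpha_2=\vartheta^3/(1+\vartheta^2)$. By nonnegativity,

$$\varphi(1)\le\varphi(1)+\alpha_1\varphi(-\vartheta)+\alpha_2\varphi(-1/\vartheta).$$

Expand the right side around $0$ to third order. The linear and cubic terms cancel, because

$$\alpha_1\vartheta+\alpha_2/\vartheta=\alpha_1\vartheta^3+\alpha_2/\vartheta^3=1.$$

The coefficients of orders zero, two and four satisfy

$$1+\alpha_1+\alpha_2\le\frac2\vartheta,\qquad1+\alpha_1\vartheta^2+\frac{\alpha_2}{\vartheta^2}\le e^{2\vartheta},\qquad1+\alpha_1\vartheta^4+\frac{\alpha_2}{\vartheta^4}\le\frac2\vartheta.$$

The remainder is thus at most $M|y|^4/(12\vartheta)\le bM|y|^2/2$. Using (7), whose right side is nonnegative, we conclude that

$$u(m+y)\le\tfrac2\vartheta u(m)+e^{2\vartheta}B|y|^2.\tag{8}$$

**Step 3: bound the kick average from below.** We have $\nu*u=\lambda_0(P_bu+\mu KP_bu)$ and $|y|\le\frac\vartheta3\sqrt{b/n}$. Apply Lemma B.2(ii) with $\kappa=\vartheta$ to each Gaussian in this sum. The result is

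$$\nu*u(m+y)\ge\lambda_0\big(e^{-\vartheta}bB-4e^{-n}\big)\ge wr^2-e^{-n}.\tag{9}$$

**Step 4: combine.** Substitute (8) and (9) into (2), and use $1+\lambda\le e^\vartheta$ and $2e^\vartheta/\vartheta\le23/\theta$. For $|y|\le R$,

$$G(m+y)-V\ge w\big(r^2-|y|^2\big)-\tfrac{23}\theta u(m)-e^{-n}.$$

For $|y|>R$, we have $G(m+y)-V\ge-1\ge w(r^2-R^2)-1$. Summing these bounds in (1) and using $He^{-n}\le\varepsilon$ proves the theorem. ∎

### D.2 Proof of Theorem 5.2

Take $t$, $\nu$ and $\lambda$ from Appendix D.1, with $R=r$ and $\theta=1$, in the original units. Set $\beta=8n^{5/2}\sqrt{n+k}\;t$, which has the stated form.

If $\tau\ge4\beta$, then $t\le\tau t_0$. So Theorem 5.1 applies with $\sigma^2=\tau$, and gives

$$J_{\gamma_\tau}(\hat\pi)\ge J^\star_{\gamma_\tau*\rho}-2\varepsilon.$$

It remains to show that a policy can top up $\rho$ to a nearly Gaussian noise.

The signed measure $\chi=(1+\lambda)\gamma_\beta-\nu*\gamma_\beta$ has mass $1$ and satisfies $\rho*\chi=\gamma_\beta$. We bound its negative part. Each kick variance $\tau'$ is at most $2n^2t$, so $z:=\tau'/\beta\le1/(4\sqrt{n(n+k)})$. At the random point $\sqrt{\beta+\tau'}\,Z$,

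$$\log\frac{\gamma_{\beta+\tau'}}{\gamma_\beta}=\frac z2|Z|^2-\frac k2\log(1+z)\le\frac z2\big(|Z|^2-k\big)+\frac{kz^2}4.$$

Laurent and Massart (2000) show that $\Pr\big[|Z|^2-k>2\sqrt{kn}+2n\big]\le e^{-n}$. Outside that event, the display is less than $1$. Hence $\int(\gamma_{\beta+\tau'}-e\gamma_\beta)_+\le e^{-n}$. Since $e\lambda\le1+\lambda$, the negative part of $\chi$ has mass at most $\lambda e^{-n}\le e^{-n}$.

Let $\bar\chi$ be the positive part of $\chi$, normalized to mass $1$. Then $\gamma_\tau*\rho*\bar\chi$ is within total variation distance $e^{-n}$ of $\gamma_{\tau+\beta}$. Take any policy for the noise $\gamma_{\tau+\beta}$, add independent samples of $\bar\chi$ to its commands, and run it under $\gamma_\tau*\rho$. By coupling, its value drops by at most $He^{-n}\le\varepsilon$. Thus $J^\star_{\gamma_\tau*\rho}\ge J^\star_{\gamma_{\tau+\beta}}-\varepsilon$, which proves the first claim.

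As in (5), $\int_{\sigma^2}^{2\sigma^2}\big(J^\star_{\gamma_\tau}-J^\star_{\gamma_{\tau+\beta}}\big)\,d\tau\le\beta$. This proves the second claim. ∎

### D.3 Proof of Proposition 5.3

Let $\xi$ have an even Schwartz density whose Fourier transform has compact support. The normalized square of any nonzero real even Schwartz function with this support property will do. Let $\Phi$ be a real even Schwartz function whose Fourier transform equals $1$ on that support, so that $\xi*\Phi=\xi$.

Define

$$\kappa(\zeta)=\sup_{|z|\le2}\|\nabla^2\Phi(\zeta+z)\|_{\mathrm{op}},\qquad B=\int\kappa,\qquad\nu=\kappa/B.$$

Let $\rho$ be given by (6), with $\lambda=1$. Both $\xi$ and $\rho$ are centered, with finite covariances that depend only on $k$. By rescaling, it suffices to treat $r=\min\{1,(2B)^{-1/2}\}$.

Let $u(m)=0$ and $|y|\le r$. Since $u=u*\Phi$ and $u\ge0$, the Hessian of $u$ has norm at most $B\,\nu*u(m+y)$ on the segment from $m-y$ to $m+y$. Therefore

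$$u(m+y)\le u(m+y)+u(m-y)-2u(m)\le r^2B\,\nu*u(m+y)\le\tfrac12\,\nu*u(m+y).$$

By (2), $G(m+y)\ge V$. Now apply (1). ∎

## E Omitted Proofs for the Lower Bounds

We prove Theorem 5.4, rescaling so that $\sigma=1$. By Lemma B.1, a deficit $g$ within distance $r$ of a maximizer of $F$ causes failure at every $H\ge10/g^2$. In parts (a)–(c), $F$ is a continuous periodic function of one coordinate, so it has a maximizer. Let $\mathbf e_i$ denote the $i$th basis vector.

**(a)** Some coordinate, say the first, has $\mathbb E\zeta_1^2\le(1-\theta)r^2$. Take $Q(a)=(1+\cos a_1)/2$. Then

$$\max F\ge F(0)\ge\tfrac12+\tfrac12e^{-1/2}\big(1-(1-\theta)r^2/2\big).$$

The two numbers $\cos(m_1\pm r)$ average to $\cos m_1\cos r\le\cos r$. So for every $m$, one of the points $m\pm r\mathbf e_1$ has $G\le\frac12+\frac12e^{-1/2}\cos r$. Since $\cos r\le1-r^2/2+r^4/24$ and $r^2\le\theta$, the deficit is at least $\theta r^2/8$.

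**(b)** If $\tau\le r^2/2$, apply (a) with $\theta=1/2$. Otherwise let $\omega=(1+\tau)^{-1/2}$ and

$$q(a)=-\tfrac32+2e^{1/2}\cos(\omega a_1)-\tfrac12e^2\cos(2\omega a_1).$$

Then $P_{1+\tau}q(m)=-(1-\cos\omega m_1)^2$, which attains its maximum $0$ at $m=0$. Put $z=\exp\big(\tau/(2+2\tau)\big)\ge1+r^2/5$. We have

$$P_1q(0)=-\tfrac32+2z-\tfrac12z^4\le-3(z-1)^2\le-3r^4/25.$$

The oscillation of $q$ is at most $14$. Rescaling $q$ into $[0,1]$ gives a deficit of at least $r^4/120$, even for the student that copies the expert exactly.

**(c)** Take $Q(a)=(1+\cos(\pi a_1/r))/2$. The mean of $F$ over a period is $1/2$, so $\max F\ge1/2$. Every command is within distance $r$ of a point where $G=\frac12-\frac12e^{-\pi^2/(2r^2)}$. The deficit is therefore at least $\frac12e^{-\pi^2/(2r^2)}$, and $\pi^2<10$.

**(d)** We may assume $k\ge2$. Let $a_{-i}$ denote $a$ without its $i$th coordinate. Define

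$$I_i(a)=\mathbf 1\{|a_{-i}|^2\le k+3\sqrt k\},\qquad B_i=P_1I_i.$$

The variable $|y_{-i}+Z_{-i}|^2$ has mean $k-1+|y_{-i}|^2$ and variance at most $2k+4|y_{-i}|^2$. Chebyshev's inequality gives $B_i(0)\ge7/9$. For $z=|y_{-i}|^2\ge8\sqrt k$, it gives $B_i(y)\le4(2k+4z)/z^2$. Hence $|y_{-i}|^2B_i(y)\le17\sqrt k$ for all $y$.

If $j$ maximizes $B_j(y)$, then

$$\sum_i(1-\cos y_i)B_i(y)\le B_j(y)\big(2+|y_{-j}|^2/2\big)\le11\sqrt k.$$

So some $i$ satisfies $\mathbb E[(1-\cos\zeta_i)B_i(\zeta)]\le11/\sqrt k$. Fix this $i$ and let $p=\mathbb EB_i(\zeta)$.

First take the reward $Q=1-I_i$, and let both the expert and the student command $0$. Then $F(0)=1-p$, the gap is at most $p$, and $G(0)\le2/9$. The hypothesis gives $2/9\ge1-\Gamma p-\varepsilon$, so $p\ge1/(2\Gamma)$.

Next take $Q=(3+q)/6$, where $q(a)=(e^{1/2}\cos a_i-\cos r)I_i(a)$. Then $P_1q(m)=(\cos m_i-\cos r)B_i(m)$. For every $m$, this is nonpositive at one of the points $m\pm r\mathbf e_i$. Letting the expert's gap tend to $0$, the hypothesis gives $F(0)\le\sup F\le\frac12+\varepsilon$. Therefore

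$$6\varepsilon\ge\mathbb E\big[(\cos\zeta_i-\cos r)B_i(\zeta)\big]\ge(1-\cos r)\,p-\frac{11}{\sqrt k}\ge\frac{r^2}{6\Gamma}-\frac{11}{\sqrt k}.$$

Rearranging proves (d). ∎
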